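# Equilibrium selection in monotone power control games: exact approximation thresholds under bounded rise over thermal

Claude

*Autonomous unpublished manuscript*

**Abstract** Hierarchical variational inequality methods can minimize a convex merit function over the Nash equilibria of the monotone rate maximization game on parallel Gaussian interference channels. We determine how much rate a polynomial-time selection can guarantee when the total received power at every equilibrium is at most $R$ times the noise. Every equilibrium is within a factor $R$ of the best equilibrium sum-rate. The minimum-interference rule of Facchinei, Pang, Scutari and Lampariello guarantees no more, whatever its weights. A different linear merit function guarantees an explicit factor asymptotic to $R/4$, and achieving any smaller constant is NP-hard. For games without spectral masks we also find the exact thresholds for the geometric mean, the harmonic mean and the minimum of the rates. If the normalized gain matrices are symmetric, every equilibrium achieves the factor $R\log R/(R-1)$ for all four criteria, and any smaller constant is NP-hard.

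**Keywords** Equilibrium selection · Hierarchical optimization · Monotone variational inequality · Power control · Hardness of approximation

**Mathematics Subject Classification** 90C33 · 90C60 · 91A10 · 68Q17

## 1 Introduction

When the Nash equilibria of a game are the solutions of a monotone variational inequality $\mathrm{VI}(\mathcal P,F)$, they form a convex set. One can then choose among them by solving

$$\text{minimize } \phi(p)\quad\text{subject to } p\in \mathrm{SOL}(\mathcal P,F), \tag{1}$$

where $\phi$ is a convex merit function. Facchinei, Pang, Scutari and Lampariello [8] developed centralized and distributed algorithms for (1) and its hemivariational extension. Their motivation was power control in ad-hoc networks. There the quantity of interest is the sum-rate, which is not concave. They therefore took $\phi$ to be a weighted total interference, described this choice as a heuristic, and reported large gains in simulations.

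This leaves open what the heuristic guarantees, and how much better another merit function, or any efficient algorithm, could do. We answer both questions in terms of the *rise over thermal*, the ratio of total received power to noise power. Suppose that this ratio is at most $R>1$ at every equilibrium, and set

$$a\triangleq R-1,\qquad g_R\triangleq\frac{\log R}{R-1},\qquad \kappa\triangleq Rg_R,$$

$$\rho_{\rm sum}\triangleq\max_{0\le t\le1}(1+at)(1-t+tg_R),\qquad \rho_{\rm geo}\triangleq\max_{0\le t\le 1}(1+at)\,g_R^{\,t},\qquad \rho_{\rm har}=\rho_{\min}\triangleq\kappa . \tag{2}$$

Logarithms are natural. For monotone games without spectral masks, and unless P = NP, the numbers (2) are the best approximation factors achievable in polynomial time for the following criteria.

| Criterion | Threshold | As $R\to\infty$ | $R=10$ | $R=100$ |
|---|---|---|---|---|
| Sum-rate | $\rho_{\rm sum}$ | $R/4$ | 3.54 | 26.5 |
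| Geometric mean | $\rho_{\rm geo}$ | $R/(e\log R)$ | 2.83 | 12.2 |
| Harmonic mean, minimum rate | $\kappa$ | $\log R$ | 2.56 | 4.65 |

For monotone games with rise over thermal at most $R$, our contributions are these:

- We show that an arbitrary equilibrium loses at most a factor $R$. The rule of [8] can come arbitrarily close to this loss in sum-rate with three users and two channels.
- We attain the factors (2) by linear programming. Masks are allowed for the sum-rate and excluded for the other criteria. Without masks, the rules for the three means can be run by the distributed algorithm of [8], with weights that require no cross-channel gains.
- We prove that improving any factor in (2) by a constant is NP-hard, even without masks. Since $\rho_{\rm sum}>R/4$, efficient selection improves the worst-case sum-rate guarantee by less than a factor of four, unless P = NP.
- For symmetric games we prove that, unless P = NP, no efficient rule has a better worst-case factor than accepting an arbitrary equilibrium.

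Section 2 gives the model and reviews earlier work. Sections 3 and 4 treat the selection rules and their distributed form. Section 5 constructs monotone games with prescribed equilibria, and Sect. 6 derives the lower bounds from this construction.

## 2 Background results and related works

There are $Q$ users and finitely many channels. User $\nu$ has a budget $P^\nu>0$ and masks $p_n^{\nu,\max}\in[0,\infty]$ whose sum is at least $P^\nu$. Its rate increases with its own power, so we take its strategy set to be

$$\mathcal P^\nu\triangleq\Big\{p^\nu:\ 0\le p^\nu_n\le p_n^{\nu,\max},\ \sum_n p_n^\nu=P^\nu\Big\},\qquad \mathcal P\triangleq\prod_\nu\mathcal P^\nu .$$

The game is *mask-free* if all masks are infinite.

Let $|H_{\nu\mu}(n)|^2$ be the gain from transmitter $\mu$ to receiver $\nu$ on channel $n$. Let $M_n$ be the matrix with entries $|H_{\nu\mu}(n)|^2/|H_{\nu\nu}(n)|^2$. Every nonnegative matrix with unit diagonal arises in this way. Let $\sigma_n^\nu>0$ be the noise power divided by $|H_{\nu\nu}(n)|^2$. With $p_n\triangleq(p_n^\nu)_\nu$, the normalized received power and the rates are

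$$F_n^\nu(p)\triangleq\sigma_n^\nu+(M_np_n)_\nu,\qquad r_n^\nu(p)\triangleq\log\frac{F_n^\nu(p)}{F_n^\nu(p)-p_n^\nu},\qquad r^\nu\triangleq\sum_n r_n^\nu .$$

Each user maximizes its own rate $r^\nu$. This game goes back to [16]. Its equilibria form the nonempty compact set $\mathcal S\triangleq\mathrm{SOL}(\mathcal P,F)$; see [11] and [8, Theorem 5(a)]. In a mask-free game, $p\in\mathcal P$ is an equilibrium exactly when each user transmits only on channels where $F_n^\nu(p)$ equals the *water level*

$$\lambda^\nu(p)\triangleq\min_nF_n^\nu(p).$$

Write $M$ for the block diagonal matrix with blocks $M_n$.

**Definition 1** The game is *monotone* if $M+M^T$ is positive semidefinite, and *symmetric* if in addition $M=M^T$. The class $\mathcal G(R)$ consists of the monotone games with $F_n^\nu(p)\le R\sigma_n^\nu$ for all $\nu$, $n$ and $p\in\mathcal S$.

We denote by $U_{\rm sum}$, $U_{\rm geo}$, $U_{\rm har}$ and $U_{\min}$ the arithmetic mean, geometric mean, harmonic mean and minimum of $r^1,\dots,r^Q$. For such a criterion $U$, let $\rho_U$ be the corresponding number in (2). An equilibrium $\hat p$ is *$\rho$-optimal* if $\max_{\mathcal S}U\le\rho\,U(\hat p)$. In complexity statements all finite data, including $R$, are rational.

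The next lemma specializes standard facts on monotone affine VIs [7, Chapter 2]. Call channel $n$ *mobile* for user $\nu$ if $p_n^\nu$ is not constant on $\mathcal S$.

**Lemma 1** *Let $p$ and $p^0$ be equilibria of a monotone game.*

*(a) $(p_n-p_n^0)^TM_n(p_n-p_n^0)=0$ for every $n$.*

*(b) $F_n^\nu(p)$ has the same value on all mobile channels of user $\nu$. In a mask-free game, $\lambda^\nu(p)=F^\nu(p)^Tp^{0,\nu}/P^\nu$, so $\lambda^\nu$ is affine on $\mathcal S$.*

*(c) $\mathcal S$ is a polytope, and a linear description of it can be computed in polynomial time.*

*Proof* Add $F(p)^T(p^0-p)\ge0$ and $F(p^0)^T(p-p^0)\ge0$. By monotonicity both are equalities, and (a) holds. In particular, $p^{0,\nu}$ minimizes $F^\nu(p)^Ty$ over $y\in\mathcal P^\nu$, for every $p^0\in\mathcal S$. All minimizers of this linear program agree on the channels where $F_n^\nu(p)$ differs from a fixed optimal multiplier of the budget constraint. Without masks its optimal value is $P^\nu\lambda^\nu(p)$. This gives (b).

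One equilibrium $p^0$ can be found in polynomial time, because the KKT system of a monotone affine VI can be solved as a convex quadratic program [10]. By the above, every $p\in\mathcal S$ satisfies

$$p\in\mathcal P,\qquad (M+M^T)(p-p^0)=0,\qquad F(p^0)^T(p-p^0)=0,$$

$$F_n^\nu(p)\le F_k^\nu(p)\quad\text{whenever } p_n^{0,\nu}>0\text{ and }p_k^{0,\nu}<p_k^{\nu,\max}.$$

Conversely, the first line gives $F(p)^T(p-p^0)=0$, and the second says that $p^0$ minimizes $F(p)^Ty$ over $\mathcal P$. Together they imply $p\in\mathcal S$. □

Hence the mobile channels, and membership of a monotone game in $\mathcal G(R)$, can be determined by linear programming.

Selection by regularization was extended to other communication games in [14, 15]. These works, like [8], concern convergence to a minimizer of a chosen merit function and assess the resulting rates numerically. We know of no earlier approximation guarantee or approximation threshold for the best equilibrium of the monotone game. Luo and Zhang [12] proved NP-hardness for the same four criteria when the optimization is over all feasible allocations, with no equilibrium constraint. Optimal equilibria are hard to approximate in bimatrix games [6], and a tight result for autobidding equilibria was recently derived from label cover [1]. Those results do not concern monotone games, whose whole equilibrium set is available here by Lemma 1.

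Two of our ingredients have classical sources. The upper bounds use secant relaxations of separable functions, as in [9]. Lemma 3 follows the use of two-prover systems for nonconvex optimization over polytopes [4, 5], combined with the long code [3]. The main new step is Theorem 2. It embeds an arbitrary polytope in a game while keeping every $M_n$ nonnegative, positive semidefinite and of unit diagonal, and it lets powers and water levels vary together.

## 3 Selection by linear programming

We first bound the rate on a single channel. For $T\ge1$ let

$$g(T)\triangleq\int_0^1\frac{d\tau}{1+\tau(T-1)} .$$

Then $g(1)=1$, and $g(T)=\log T/(T-1)$ for $T>1$. The integral shows that $g$ is decreasing and log-convex, hence convex, and that $Tg(T)$ is increasing.

**Lemma 2** *Let $p\in\mathcal P$ and $0<s\le\sigma_n^\nu$. With $x=p_n^\nu/s$ and $T=F_n^\nu(p)/s$,*

$$x/T\le r_n^\nu(p)\le x\,g(T).$$

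*Proof* We have $0\le x\le T-1$ and $r_n^\nu=-\log(1-x/T)$. This convex function of $x$ lies above its tangent at $0$ and below its chord over $[0,T-1]$. □

Define reference noise levels $s_n^\nu$ as follows.

- In a mask-free game, let $s_n^\nu=s^\nu\triangleq\min_k\sigma_k^\nu$.
- Otherwise, let $s_n^\nu=\sigma_n^\nu$ if $n$ is not mobile for $\nu$. If $n$ is mobile, let $s_n^\nu$ be the least $\sigma_k^\nu$ over the mobile channels $k$ of $\nu$.

Put $x_n^\nu\triangleq p_n^\nu/s_n^\nu$ and $T_n^\nu\triangleq F_n^\nu(p)/s_n^\nu$. Two equilibrium strategies of a user differ only on its mobile channels, and the differences sum to zero. For a game in $\mathcal G(R)$ and $p,p^0\in\mathcal S$, Lemma 1(b) therefore gives

$$X^\nu\triangleq\sum_nx_n^\nu\ \text{ is constant on }\mathcal S,\qquad 1\le T_n^\nu\le R\ \text{ whenever }x_n^\nu>0, \tag{3}$$

$$\phi_{\rm sum}(p)\triangleq\sum_{\nu,n}x_n^\nu T_n^\nu=\sum_{\nu,n}\frac{p_n^{0,\nu}F_n^\nu(p)}{(s_n^\nu)^2}. \tag{4}$$

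To obtain $T_n^\nu\le R$, compare $F_n^\nu$ with its value on the channel whose noise defines $s_n^\nu$. By (4), $\phi_{\rm sum}$ is affine on $\mathcal S$.

**Proposition 1** *In a game of $\mathcal G(R)$, every equilibrium is $R$-optimal for all four criteria. If the game is symmetric, every equilibrium is $\kappa$-optimal.*

*Proof* Lemma 2 and (3) give $X^\nu/R\le r^\nu\le X^\nu$ on $\mathcal S$. The criteria are nondecreasing and positively homogeneous in the rates, so the first claim follows.

In a symmetric game $F$ is constant on $\mathcal S$ by Lemma 1(a). By Lemma 1(b), so is $Y^\nu\triangleq\sum_np_n^\nu/F_n^\nu$. Lemma 2 and $Tg(T)\le\kappa$ give $Y^\nu\le r^\nu\le\kappa Y^\nu$. □

The merit function of [8, Eq. (46)] is $\sum_\nu w^\nu I^\nu(p)$, where $w\ge0$ and

$$I^\nu(p)\triangleq\sum_{\mu\ne\nu}\sum_n|H_{\nu\mu}(n)|^2p_n^\mu .$$

It does not improve on the factor $R$, even if the weights may depend on the game.

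*Example 1* Let $0<\eta<a$, $b=a-\eta$ and $S\ge1$. Take three users with budgets $b,b,\eta$, two channels, no masks, and

$$M_1=M_2=\begin{pmatrix}1&1&0\\1&1&1\\1&0&1\end{pmatrix},\qquad \sigma^1=(S,S),\quad\sigma^2=(S,S+\eta),\quad\sigma^3=(1,R).$$

The quadratic form of $M_n$ is $(v_1+v_2)^2+(v_1+v_2)v_3+v_3^2$, so the game is monotone. The profiles

$$p^1=(z,b-z),\qquad p^2=(b-z,z),\qquad p^3=(\eta,0),\qquad 0\le z\le b,$$

are equilibria, and by Lemma 1(a) there are no others. The game lies in $\mathcal G(R)$.

Choose the direct gains $|H_{\nu\nu}(n)|^2$ to be $(2,1)$ for user 1 and $(1,2)$ for users 2 and 3. Then $I^1=I^3=2b-z$ and $I^2=2b+\eta-z$. Every nonzero $w\ge0$ thus selects $z=b$.

User 3 has rate $\log(1+\eta/(1+z))$, and the other two rates add up to at most $2b/S$. As $S\to\infty$ and then $\eta\to0$, the ratio of the sum-rates at $z=0$ and $z=b$ tends to $R$.

For mask-free games we use the following merit functions, the first of which coincides with (4):

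$$\phi_{\rm sum}=\sum_\nu\frac{P^\nu\lambda^\nu}{(s^\nu)^2},\qquad \phi_{\rm geo}\triangleq\sum_\nu\frac{\lambda^\nu}{s^\nu},\qquad \phi_{\rm har}\triangleq\sum_\nu\frac{\lambda^\nu}{P^\nu},\qquad \phi_{\min}\triangleq\max_\nu\frac{\lambda^\nu}{P^\nu}. \tag{5}$$

None of them depends on $R$.

**Theorem 1** *Let a game in $\mathcal G(R)$ and one of the four criteria $U$ be given. If $U\ne U_{\rm sum}$, assume that the game is mask-free. Then every minimizer of the corresponding merit function over $\mathcal S$ is $\rho_U$-optimal, and a minimizer can be computed in polynomial time.*

*Proof* By Lemma 1 and (4), each minimization is a linear program. Let $\hat p$ be a minimizer.

*Sum-rate.* Let $X=\sum_\nu X^\nu$, and define $t(p)\in[0,1]$ by $\phi_{\rm sum}(p)=X(1+at(p))$. Convexity gives $g(T)\le1-(1-g_R)(T-1)/a$ on $[1,R]$. Lemma 2, (3) and Jensen's inequality for $1/T$ then yield

$$\frac{X}{1+at(p)}\le\sum_\nu r^\nu(p)\le X\big(1-t(p)+t(p)g_R\big),\qquad p\in\mathcal S .$$

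The right-hand side decreases in $t(p)$, so it is largest at $\hat p$. At $\hat p$ it is at most $\rho_{\rm sum}$ times the left-hand side.

*Geometric mean.* Put $T^\nu=\lambda^\nu/s^\nu=1+at^\nu$, with $t^\nu\in[0,1]$. Since $X^\nu=P^\nu/s^\nu$, Lemma 2 gives

$$X^\nu/T^\nu\le r^\nu\le X^\nu g(T^\nu). \tag{6}$$

Let $t(p)$ be the average of the $t^\nu$, and $\bar X$ the geometric mean of the $X^\nu$. Log-convexity gives $g(T^\nu)\le g_R^{\,t^\nu}$. With the arithmetic–geometric mean inequality we obtain

$$\frac{\bar X}{1+at(p)}\le U_{\rm geo}(p)\le\bar X g_R^{\,t(p)} .$$

The point $\hat p$ minimizes $t(p)$, and we conclude as before.

*Harmonic mean and minimum.* By (6), $P^\nu/\lambda^\nu\le r^\nu\le\kappa P^\nu/\lambda^\nu$. The point $\hat p$ maximizes the harmonic mean, respectively the minimum, of the numbers $P^\nu/\lambda^\nu$. □

## 4 Distributed implementation

Consider a mask-free monotone game. The first three functions in (5) have the form $\sum_\nu\omega^\nu\lambda^\nu(p)$. They are affine on $\mathcal S$ but in general not convex on $\mathcal P$. To bring them within the scope of [8], we make the water levels variables.

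Let $\bar\lambda$ exceed every $F_n^\nu(p)$ for all $p\ge0$ that do not exceed the budgets. Define

$$K\triangleq\prod_\nu\big\{(p^\nu,\tau^\nu):\ 0\le p_n^\nu\le2P^\nu,\ 0\le\tau^\nu\le\bar\lambda\big\},\qquad \widehat F^\nu(p,\tau)\triangleq\begin{pmatrix}F^\nu(p)-\tau^\nu\mathbf 1\\ \mathbf 1^Tp^\nu-P^\nu\end{pmatrix}.$$

**Proposition 2** *The map $\widehat F$ is monotone, and $\mathrm{SOL}(K,\widehat F)=\{(p,\lambda(p)):p\in\mathcal S\}$.*

*Proof* The linear terms added to $F$ are skew-symmetric, so $\widehat F$ is monotone. Each pair $(p,\lambda(p))$ with $p\in\mathcal S$ is clearly a solution.

Conversely, let $(p,\tau)$ be a solution. If $\mathbf 1^Tp^\nu>P^\nu$, then $\tau^\nu=0$. This forces $p^\nu=0$, a contradiction, so no budget is exceeded. If $\mathbf 1^Tp^\nu<P^\nu$, then $\tau^\nu=\bar\lambda$. This forces $p_n^\nu=2P^\nu$ for all $n$, again a contradiction. Thus $p\in\mathcal P$ and the upper bounds on $p$ are inactive. Hence $F_n^\nu(p)\ge\tau^\nu$, with equality when $p_n^\nu>0$. □

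Let $\phi(p,\tau)=\omega^T\tau$ and $\alpha>0$. Take positive $\varepsilon_k\to0$ with $\sum_k\varepsilon_k=\infty$. Starting from $v_0\in K$, let $v_{k+1}$ solve

$$\mathrm{VI}\big(K,\ \widehat F+\varepsilon_k\nabla\phi+\alpha(\bullet-v_k)\big).$$

The set $K$ is compact and convex, $\widehat F$ is monotone and affine, and $\nabla\phi$ is constant. By [8, Theorem 2], every limit point of $\{v_k\}$ therefore minimizes $\phi$ over $\mathrm{SOL}(K,\widehat F)$, and so has the guarantee of Theorem 1. By [8, Corollary 1], for large $\alpha$ the subproblems can be solved by Jacobi iterations over the users.

The Tikhonov term simply replaces $P^\nu$ in $\widehat F^\nu$ by $P^\nu-\varepsilon_k\omega^\nu$. Selection thus amounts to a vanishing reduction of each budget. Besides the common parameters, the update of a user involves only its own budget, its own normalized noise levels and the interference it measures. The budgets are guaranteed to be met only in the limit.

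## 5 Monotone games with prescribed equilibria

We now show that any affine family of waterfilling allocations of the following kind occurs as the equilibrium behavior of some of the users of a monotone game.

**Definition 2** A *waterfilling family* consists of a nonempty polytope $Z=\{z\ge0:Cz=c\}\subseteq[0,1]^d$ and affine functions $x_n^\ell(z)$, $y_n^\ell(z)$, for $\ell=1,\dots,L$ and $n=1,\dots,N$, such that on $Z$:

- $x_n^\ell\ge0$ and $y_n^\ell\ge0$;
- $\sum_nx_n^\ell$ is a positive constant $P^\ell$;
- $\lambda^\ell(z)\triangleq1+x_n^\ell(z)+y_n^\ell(z)$ does not depend on $n$.

Here $x_n^\ell$ plays the role of a power and $y_n^\ell$ that of an interference.

**Theorem 2** *Let a waterfilling family with all $\lambda^\ell\le R$ on $Z$, an integer $m\ge1$ and a rational $\gamma>0$ be given. Put*

$$Q_0\triangleq3(d+2LN),\qquad J\triangleq\big\lceil2\gamma(Q_0+1)R/(R-1)\big\rceil .$$

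*In time polynomial in $m$, $J$ and the size of the data, one can construct a mask-free game in $\mathcal G(R)$ with $N+J$ channels, $m$ main users of each type $\ell$, and $Q_0$ auxiliary users, with the following properties.*

*(a) At every equilibrium there is $z\in Z$ such that each main user of type $\ell$ has rate*

$$\sum_{n=1}^N\log\Big(1+\frac{x_n^\ell(z)}{1+y_n^\ell(z)}\Big).$$

*Every $z\in Z$ arises in this way.*

*(b) At every equilibrium all auxiliary rates lie in $[\gamma/2,2\gamma]$.*

*(c) If every $\lambda^\ell$ is constant on $Z$, the game can be taken symmetric.*

*Proof* **Step 1: users and channels.** Choose $\beta\ge1$ with $2x_n^\ell+y_n^\ell\le\beta$ on $Z$ for all $\ell,n$, and let $u_n^\ell\triangleq\beta-2x_n^\ell-y_n^\ell$. For $z\in Z$, the vector $w(z)\triangleq(z,y(z),u(z))$ lies in $[0,\beta]^{\mathcal I}$, where $|\mathcal I|=d+2LN$. Write the equations $Cz=c$, $y=y(z)$, $u=u(z)$ as $Ew=\bar e$. Then

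$$\{w\ge0:Ew=\bar e\}=w(Z). \tag{7}$$

Call channels $1,\dots,N$ *traffic* channels and the other $J$ *spare* channels. The *home* of the coordinates $y_n^\ell$ and $u_n^\ell$ is channel $n$. The home of each coordinate of $z$ is channel 1.

For each $i\in\mathcal I$ create three auxiliary users $i,i',i''$, each with budget $JB\beta$. The number $B$ is fixed in Step 2. The channels *open* to these users are the home of $i$ and all spare channels. A main user of type $\ell$ has budget $P^\ell$, and its open channels are the traffic channels.

**Step 2: gains.** Let

$$\Gamma\triangleq\begin{pmatrix}1&1&0\\0&1/4&-1/4\\1&3/4&1/4\end{pmatrix}.$$

Direct calculation gives

$$(x,y,u)\,\Gamma\,(x,y,u)^T=\Big(x+\frac{y+u}2\Big)^2,\qquad \Gamma\,(x,\,y,\,-2x-y)^T=(x+y)\Big(1,\frac12,\frac12\Big)^T. \tag{8}$$

For a traffic channel $n$, let $G_n$ be a sum of copies of $\Gamma$, one for each main user $\nu$. If $\nu$ has type $\ell$, its copy occupies the rows and columns $(\nu,y_n^\ell,u_n^\ell)$.

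For a spare channel $n$, let $G_n$ be the following matrix indexed by $\mathcal I$:

$$G_n\triangleq E^TE+\frac{mJ}{2}\sum_\ell\big(\zeta_\ell\xi_\ell^T-\xi_\ell\zeta_\ell^T\big), \tag{9}$$

where $\xi_\ell$ and $\zeta_\ell$ are defined by

$$\xi_\ell^Tw=\sum_{k=1}^N(y_k^\ell+u_k^\ell),\qquad \zeta_\ell^Tw=\frac1N\sum_{k=1}^Ny_k^\ell .$$

All the $G_n$ have nonnegative quadratic forms. We next correct their signs and diagonals.

Choose an integer $B\ge m$ such that every entry of every $G_n$ has absolute value at most $B^2/2$. Identify the coordinate $i$ with the user $i$. Obtain $\widetilde G_n$ from $G_n$ by dividing each row indexed by $\mathcal I$ by $B$, doing the same to each such column, and padding with zeros. Its diagonal entries $\theta_{n,i}$, for $i\in\mathcal I$, lie in $[0,1/2]$.

Let $v_i=e_i+e_{i'}+e_{i''}$ and $v_i'=e_{i'}-e_{i''}$, where the $e$'s are unit vectors. On the users to whom channel $n$ is open, define

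$$M_n\triangleq\widetilde G_n+\frac12\bar v_n\bar v_n^T+\sum_i\Big[\Big(\frac12-\theta_{n,i}\Big)v_iv_i^T+\theta_{n,i}\,v_i'v_i'^T\Big],\qquad \bar v_n\triangleq\sum_iv_i . \tag{10}$$

Both sums run over those $i\in\mathcal I$ to which $n$ is open. Extend $M_n$ by an identity block on the remaining users.

Every summand in (10) has a nonnegative quadratic form, and every diagonal entry of $M_n$ equals 1. The off-diagonal entries in (10) are:

- $1-\theta_{n,i}$ or $1-2\theta_{n,i}$ within a triple;
- $1/2$ plus a number of absolute value at most $1/2$ between different triples;
- $0$ or $1/B$ when a main user is involved.

So all entries lie in $[0,1]$, and the $M_n$ define a monotone game.

**Step 3: noise.** For $z\in Z$ define a feasible profile $p(z)$ as follows. A main user of type $\ell$ puts $x_n^\ell(z)$ on traffic channel $n$. On their home channel, user $i$ puts $Bw_i(z)$, and users $i'$ and $i''$ each put $B(\beta-w_i(z))/2$. Every auxiliary user spreads the rest of its budget evenly over the spare channels. No auxiliary power exceeds $B\beta$.

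Compute some $z^0\in Z$ and set

$$p^0\triangleq p(z^0),\qquad D\triangleq(Q_0+1)B\beta,\qquad \Lambda\triangleq JB\beta/\gamma\ \ge\ 2DR/(R-1).$$

On open channels, give the main users noise 1, and give each auxiliary user $\nu$ the noise $\Lambda-(M_np_n^0)_\nu$. The auxiliary users contribute at most $Q_0B\beta$ to $(M_np_n^0)_\nu$, and the main users at most $m\beta/B\le B\beta$. This noise therefore lies in $[\Lambda-D,\Lambda]$ and is positive.

On a channel that is not open to a user, let its noise exceed $\max\{1,\Lambda\}$ plus the sum of all budgets. No equilibrium uses such a channel, and $F_n^\nu=\sigma_n^\nu$ there.

**Step 4: each $p(z)$ is an equilibrium.** It suffices to show that each user sees the same value of $F_n^\nu$ on all its open channels. A main user of type $\ell$ sees $1+x_n^\ell(z)+y_n^\ell(z)=\lambda^\ell(z)$. At $p^0$, every auxiliary user sees $\Lambda$.

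Let $\Delta$ denote the increment from $z^0$ to $z$. On every channel the power increments of a triple are proportional to $(2,-1,-1)$. They are therefore orthogonal to $v_i$ and $v_i'$, and $M_n\Delta p_n=\widetilde G_n\Delta p_n$.

By (8), the value seen by the users $y_n^\ell$ and $u_n^\ell$ on their home channel changes by $m\Delta\lambda^\ell/(2B)$. The home values of the other auxiliary users do not change. For a spare channel, note that

$$E\Delta w=0,\qquad \xi_\ell^T\Delta w=-2\sum_k\Delta x_k^\ell=0,\qquad \zeta_\ell^T\Delta w=\Delta\lambda^\ell .$$

The power increment of the users in $\mathcal I$ on this channel is $-B\Delta w/J$. By (9), the values they see change by

$$-\frac1{BJ}\,G_n\Delta w=\frac{m}{2B}\sum_\ell\Delta\lambda^\ell\,\xi_\ell ,$$

while those seen by the users $i'$ and $i''$ do not change. These changes equal the ones on the home channels, as required.

**Step 5: arbitrary equilibria.** Let $p$ be an equilibrium. By Lemma 1(a), the quadratic form of every summand in (10) vanishes at $p_n-p_n^0$.

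On each spare channel, (9) shows that the restriction of $p_n-p_n^0$ to $\mathcal I$ lies in the kernel of $E$. Let $Bw\ge0$ be the vector of home powers of the users in $\mathcal I$. Summing over the spare channels and using the budgets gives $Ew=\bar e$. By (7), $w=w(z)$ for some $z\in Z$.

A main user $\nu$ of type $\ell$ thus suffers interference $y_n^\ell(z)$ on traffic channel $n$. The first identity in (8) gives

$$p_n^\nu-p_n^{0,\nu}=-\tfrac12(\Delta y_n^\ell+\Delta u_n^\ell)=\Delta x_n^\ell ,$$

so $p_n^\nu=x_n^\ell(z)$. Together with Step 4, this proves (a).

We also have $\bar v_n^T(p_n-p_n^0)=0$, so the total auxiliary power on each channel is the same as at $p^0$. Hence $(M_np_n)_\nu\le D$ for every auxiliary user $\nu$. On its open channels,

$$\frac{F_n^\nu(p)}{\sigma_n^\nu}\le1+\frac D{\Lambda-D}\le R,\qquad \frac\Lambda2\le\sigma_n^\nu\le F_n^\nu(p)\le2\Lambda .$$

Since $\lambda^\ell\le R$, the game lies in $\mathcal G(R)$. Finally, $\sum_np_n^\nu/F_n^\nu\le r^\nu\le\sum_np_n^\nu/\sigma_n^\nu$, and the budget of $\nu$ equals $\gamma\Lambda$. This proves (b).

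**Step 6: the symmetric case.** If every $\lambda^\ell$ is constant, replace $\Gamma$ by $(1,1,0)^T(1,1,0)$ and delete the sum in (9). All $M_n$ are then symmetric. In Step 4 every change is zero, because $\Delta x_n^\ell+\Delta y_n^\ell=0$. In Step 5 we obtain $p_n^\nu-p_n^{0,\nu}=-\Delta y_n^\ell=\Delta x_n^\ell$. The rest is unchanged. □

## 6 The lower bounds

We use the hardness of label cover, which follows from [2, 13]. For every $\delta>0$ there are finite alphabets $\Sigma_1,\Sigma_2$ with the following property. An instance is a bipartite graph with a map $\psi_e:\Sigma_1\to\Sigma_2$ on each edge. A labeling assigns elements of $\Sigma_1$ to the left vertices and elements of $\Sigma_2$ to the right vertices. It satisfies the edge $e=(u,v)$ if $\psi_e$ sends the label of $u$ to that of $v$. It is NP-hard to distinguish instances in which all edges can be satisfied from those in which no labeling satisfies more than a fraction $\delta$.

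**Lemma 3** *Fix $\delta>0$ and a rational probability vector $\pi$. Suppose we are given a nonempty polytope $Z=\{z\ge0:Cz=c\}\subseteq[0,1]^d$ and affine maps $q^1,\dots,q^L$ from $Z$ to the probability vectors on the support of $\pi$. It is NP-hard to distinguish the following cases:*

*(Y) for some $z\in Z$, all $q^\ell(z)$ are coordinate unit vectors and their average is $\pi$;*

*(N) for every $z\in Z$, $\ \frac1L\sum_\ell\|q^\ell(z)-\pi\|^2\le\delta$.*

*Proof* Given a label cover instance, let $Z$ consist of the assignments of a probability vector $z_v$ on labels to each vertex $v$ such that

$$z_v(b)=\sum_{b':\,\psi_e(b')=b}z_u(b')\qquad\text{for all edges }e=(u,v)\text{ and all }b\in\Sigma_2 .$$

A labeling that satisfies all edges gives a 0–1 point of $Z$. So if $Z$ is empty, which can be tested in polynomial time, we output a one-point polytope with $L=1$ and $q^1=\pi$.

Otherwise, fix a list of coordinate unit vectors $f_1,\dots,f_k$, with repetitions, whose average is $\pi$. Let $\ell=(e,\chi)$ range over all edges $e=(u,v)$ and all maps $\chi:\Sigma_2\to\{1,\dots,k\}$. The number of such maps is a constant. Set

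$$q^{(e,\chi)}(z)\triangleq\sum_{b\in\Sigma_2}z_v(b)\,f_{\chi(b)} .$$

A labeling that satisfies all edges gives (Y).

For uniformly random $\chi$, the vectors $f_{\chi(b)}$ are independent, with mean $\pi$ and total variance at most 1. For any $z\in Z$, the average of $\|q^{(e,\chi)}(z)-\pi\|^2$ over $\chi$ is therefore at most $\sum_bz_v(b)^2$. This sum is the probability that $e$ is satisfied when the labels are drawn independently according to $z$. If no labeling satisfies more than a fraction $\delta$ of the edges, its average over $e$ is at most $\delta$. Thus (N) holds. □

**Theorem 3** *Fix a rational $R>1$, one of the four criteria $U$, and $\varepsilon>0$. Unless P = NP:*

*(a) no polynomial-time algorithm finds a $(\rho_U-\varepsilon)$-optimal equilibrium in every mask-free game of $\mathcal G(R)$;*

*(b) no polynomial-time algorithm finds a $(\kappa-\varepsilon)$-optimal equilibrium in every symmetric mask-free game of $\mathcal G(R)$.*

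*For the sum-rate, both statements hold with a number of channels that depends only on $R$ and $\varepsilon$.*

*Proof* Fix an integer $N\ge1$ and a rational $t\in[0,1]$. For a probability vector $q=(q_0,\dots,q_N)$ put

$$x_n=a\Big(\frac{q_0}N+q_n\Big),\qquad y_n=a(1-q_0-q_n),\qquad h(q)\triangleq\sum_{n=1}^N\log\Big(1+\frac{x_n}{1+y_n}\Big).$$

Then $x_n,y_n\ge0$ and $\sum_nx_n=a$. Moreover, $1+x_n+y_n=1+a(1-q_0+q_0/N)$ is independent of $n$ and at most $R$. The function $h$ is Lipschitz on the simplex, with values in $[a/R,a]$.

At $q=e_0$ the user spreads its power over $N$ channels free of interference. At $q=e_n$, $n\ge1$, it puts all its power on its only free channel. With $\pi=(1-t,t/N,\dots,t/N)$ we have, as $N\to\infty$,

$$h(e_0)=N\log\Big(1+\frac aN\Big)\to a,\qquad h(e_n)=\log R=ag_R\quad(n\ge1),$$

$$h(\pi)=N\log\Big(1+\frac{a/N}{1+at(1-1/N)}\Big)\to\frac a{1+at}. \tag{11}$$

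Take an instance of Lemma 3 for $\pi$ and some $\delta\in(0,1)$. Substituting $q=q^\ell(z)$ gives a waterfilling family. Apply Theorem 2 with $\gamma=2a$ and $m=\lceil Q_0/\delta\rceil$. The construction takes polynomial time. The auxiliary users are at most a fraction $\delta$ of all users, and their rates lie in $[a,4a]$.

*The three means.* Let $f(r)$ be $r$, $\log r$ or $-1/r$, according to $U$. Then $f(U)$ is the average of the $f(r^\nu)$, and $f$ is increasing and Lipschitz on $[a/R,4a]$. At an equilibrium associated with $z$,

$$f(U)=\frac1L\sum_\ell f\big(h(q^\ell(z))\big)+O(\delta).$$

Here and below the implied constants depend only on $R$ and $N$. In case (Y), some equilibrium has

$$f(U)\ge(1-t)f(h(e_0))+t\,f(ag_R)-O(\delta). \tag{12}$$

In case (N), the Cauchy–Schwarz inequality shows that every equilibrium has

$$f(U)\le f(h(\pi))+O(\sqrt\delta). \tag{13}$$

Let $\delta\to0$ and then $N\to\infty$. By (11), the ratio of the bounds on $U$ in (12) and (13) tends to

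- $(1+at)(1-t+tg_R)$ for $U_{\rm sum}$;
- $(1+at)g_R^{\,t}$ for $U_{\rm geo}$;
- $\kappa$ for all three means when $t=1$.

We can therefore fix $t$, $N$ and $\delta$, in this order, so that the ratio exceeds $\rho_U-\varepsilon$. Evaluating $U$ to constant accuracy at a $(\rho_U-\varepsilon)$-optimal equilibrium then distinguishes (Y) from (N).

*The minimum.* Take $t=1$. In case (Y), some equilibrium has all main rates equal to $\log R$ and all auxiliary rates at least $a\ge\log R$. In case (N), use $U_{\min}\le U_{\rm sum}$ and (13). The ratio again tends to $\kappa$. This proves (a).

*Symmetric games.* For $t=1$ we have $\pi_0=0$, so $q_0^\ell\equiv0$ and $\lambda^\ell\equiv R$. Theorem 2(c) applies, and (b) follows.

*The number of channels.* For the sum-rate, $f$ is Lipschitz on $[0,4a]$, so the argument works for any $\gamma\le2a$. Choose $\gamma$ small enough that $J=1$. The game then has $N+1$ channels. □

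*Remark 1* The factor $R$ in Proposition 1 is sharp for all four criteria. In Theorem 2 take $L=N=1$, $Z=\{z\ge0:z_1+z_2=1\}$, $x=\eta$, $y=(a-\eta)z_1$ and $\gamma=2\eta$, with $0<\eta<a$. No auxiliary rate is below a main rate. As $m\to\infty$, the ratio between the best and the worst equilibrium tends to $\log(1+\eta)/\log(1+\eta/(R-\eta))$. This tends to $R$ as $\eta\to0$.

Without a fixed bound on the rise over thermal, no constant factor is achievable.

**Corollary 1** *Fix $\varepsilon\in(0,1)$. Unless P = NP, no polynomial-time algorithm finds a $Q^{1-\varepsilon}$-optimal equilibrium for the sum-rate in every monotone mask-free game with two channels.*

*Proof* Given a graph on $L$ vertices, let $Z=\{(z,z')\ge0:z_v+z_v'=1\text{ for all }v\}$ and $N=1$. Put

$$x^v=1,\qquad y^v=2L\Big(z_v'+\sum_{u\sim v}z_u\Big).$$

Apply Theorem 2 with $R=2+2L^2$, $m=1$ and $\gamma=1/(4Q_0+4)$. Then $J=1$ and $Q=13L$.

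An independent set of size $k$ gives an equilibrium with sum-rate at least $k\log2$. Conversely, at any equilibrium the set $W=\{v:y^v<L\}$ is independent, because $v\in W$ implies $z_v>1/2$ and $z_u<1/2$ for all neighbors $u$. Each main user outside $W$ has rate at most $1/L$, so the sum-rate is at most $|W|\log2+2$.

The algorithm would thus approximate the maximum independent set within $O(L^{1-\varepsilon})$, using a single vertex if $W$ is empty. Approximation within $L^{1-\varepsilon'}$ is NP-hard for every $\varepsilon'>0$ [17]. □

## 7 Conclusions

Unless P = NP, the scheme (1) with a suitable linear merit function attains the best worst-case sum-rate factor of any polynomial-time method on $\mathcal G(R)$. Replacing total interference by (4) lowers the factor from $R$ to $\rho_{\rm sum}$. No efficiently minimizable merit function, convex or not, lowers it further. In mask-free games selection is worth more for fairness: for the minimum rate, the factor drops from $R$ to about $\log R$.

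These are worst-case statements about exact equilibria, and they are compatible with the gains that [8] observed on random channels. We have not determined the thresholds of the three fairness criteria in nonsymmetric games with masks, where the lower bounds of Theorem 3 remain valid.
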